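# Short Catalogues Are Futile: On the Number of Constraint Types for the Linear Ordering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many kinds of valid constraints must be added to the standard relaxation of the linear ordering problem, in its original variables, to bring the integrality gap below 2. Two constraints have the same *type* if they differ by a relabeling of the $n$ vertices. We show that for every $\epsilon>0$ there is a $\delta>0$ such that, for large $n$, the gap exceeds $2-\epsilon$ after adding all constraints of *any* $n^{\delta n}$ types. The constraints may have arbitrary supports and coefficients. The order of the exponent is best possible: for fixed $\delta\in(0,1]$ and large $n$, some $n^{\delta n}$ individual constraints give gap $2-\Omega(\delta)$. More generally, for fixed $\epsilon$, large $n$ and $2/\sqrt n\le\gamma\le1-\epsilon$, the number of types and the number of constraints needed for gap $1+\gamma$ are both $\exp\big(\Theta(n\gamma^{-2}\ln(\gamma^2n))\big)$.

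## 1 Introduction

An instance of the *linear ordering* problem assigns a nonnegative weight to each edge of the complete directed graph on $n$ vertices. The goal is to order the vertices so that the edges pointing forward have the largest possible weight. An ordering and its reverse together cover every edge, so the total weight is at most twice the optimum. A relaxation improves on this bound in the worst case only if its *integrality gap*, the largest ratio of its value to the optimum, is less than 2.

The usual way to strengthen a relaxation is to identify a valid constraint, such as a fence or a Möbius ladder [12], and to impose it under every labeling of the vertices. We call all these copies a *type*, and a list of types a *catalogue*. Goemans and Hall [11] examined the catalogue of their day for the acyclic subgraph polytope and showed that it misses the strongest facets. Newman and Vempala [18] proved that the gap of the standard linear ordering relaxation still tends to 2 when all fences are added. For all Möbius ladders, they proved a lower bound of $\frac{33}{17}$. Charikar, Makarychev and Makarychev [6] later obtained a gap of $2-\epsilon$ for $n^{c(\epsilon)}$ rounds of the Sherali–Adams hierarchy, which rules out all constraints with support of size at most $n^{c(\epsilon)}$.

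These results leave open whether a few well-chosen types with large support could succeed. Hardness of approximation does not settle this. Beating the factor 2 by a constant is Unique Games hard [13], but a short catalogue need not be efficiently separable, as the fences already show [17]. Lower bounds on the size of extended formulations do not settle it either. A single type can contain $n!$ constraints, whereas the linear ordering polytope has an exact extended formulation of size $2^{O(n)}$ [7].

In Section 3, we prove that no short catalogue succeeds: for large $n$, any $n^{\delta(\epsilon)n}$ types leave a gap greater than $2-\epsilon$. Fences and ladders together have at most $n$ types, so in particular $\frac{33}{17}$ can be replaced by 2. The theorem applies equally to any family, known or not, whose members can be specified up to relabeling by $o(n\log n)$ bits. Its main ingredient is a statement about random graphs. A bounded power of a sparse random graph is extremely unlikely to share a subgraph without small separators with any relabeling of a fixed graph of bounded degree.

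In Section 4, we show that the theorem cannot be pushed further, apart from the value of $\delta(\epsilon)$, which is very small in our proof. We also determine, up to a constant factor in the exponent, how many types are needed for each gap between $1+2/\sqrt n$ and $2-\epsilon$. All our results concern relaxations without auxiliary variables. Families indexed by arbitrary graphs, such as the graphical inequalities [9], can have too many types to be covered in full.

We use several earlier ideas. Bounding the number of bad points that one constraint can remove is the method of [15, 16]; see also [8]. Exploiting the tree-like small subgraphs of a random graph is standard in the study of hierarchies [1, 6]. The truncation in Lemma 6 is adapted from work on multipliers on trees [4, 14].

## 2 LP Relaxations and Catalogues

This section defines the relaxations and collects the facts about orderings and random graphs that we need.

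### 2.1 $\mathbf{LP}(\mathcal F)$

Let $V=\{1,\dots,n\}$. For weights $w\ge0$, let $\mathrm{opt}(w)$ be the weight of a best ordering. The *standard relaxation* is

$$\begin{array}{lll}
\text{maximize} & w\cdot x=\sum_{i\ne j}w_{ij}x_{ij}\\
\text{subject to:} & x_{ij}+x_{ji}=1,\quad x_{ij}\ge0 & \text{for distinct } i,j\\
& x_{ij}+x_{jk}+x_{ki}\le2 & \text{for distinct } i,j,k.
\end{array}$$

A linear inequality in $x$ is a *valid constraint* if the incidence vector of every ordering satisfies it. A *catalogue* $\mathcal F$ is a finite set of valid constraints. We obtain $LP(\mathcal F)$ from the standard relaxation by adding the images of the members of $\mathcal F$ under all permutations of $V$. Its integrality gap is the maximum of $w\cdot x/\mathrm{opt}(w)$ over feasible $x$ and nonzero $w\ge0$.

Let $N(n,\gamma)$ be the least size of a catalogue with gap at most $1+\gamma$. Let $M(n,\gamma)$ be the least number of valid constraints that achieve this gap when they are added without their relabelings. Clearly $N(n,\gamma)\le M(n,\gamma)$.

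### 2.2 The Skeleton of a Constraint

We work with the antisymmetric matrix $y$ given by $y_{ij}=2x_{ij}-1$ for $i\ne j$. An ordering $\pi$ becomes the matrix $\sigma^\pi$ with $\sigma^\pi_{ij}=1$ when $i$ precedes $j$. For $U\subseteq V$, let $P(U)$ be the convex hull of these matrices over the orderings of $U$, and let $P=P(V)$. Reversal shows that $P=-P$. Put

$$\langle a,y\rangle=\sum_{i<j}a_{ij}y_{ij},\qquad h(a)=\max_{y\in P}\langle a,y\rangle,\qquad r_i=r_i(a)=\Big(\sum_ja_{ij}^2\Big)^{1/2}.$$

Every valid constraint takes the form $\langle a,y\rangle\le b$ with $a$ antisymmetric and $b\ge h(a)$. For $s>0$, we have $y\in sP$ if and only if $\langle a,y\rangle\le s\,h(a)$ for all $a$.

**Lemma 1.** *Partition $V$ into blocks. If $y$ vanishes between different blocks and its restriction to each block $B$ lies in $P(B)$, then $y\in P$.*

*Proof.* Order each block at random with the required expectation. Independently, arrange the blocks in a fixed order or in its reverse, each with probability $\frac12$. □

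For $u,v\in\mathbb R^V$, let $u\wedge v$ be the matrix with entries $u_iv_j-u_jv_i$. The next two lemmas are versions of known bounds on the advantage of a best ordering over a random one [3, 5].

**Lemma 2.** *If $u,v\in[-1,1]^V$, then $u\wedge v\in4P$.*

*Proof.* Suppose first that $u$ and $v$ are the indicator vectors of sets $A$ and $B$. List $A\setminus B$, then $A\cap B$, then $B\setminus A$, each in random order. The expected matrix is the restriction of $u\wedge v$ to $A\cup B$. All other entries of $u\wedge v$ vanish, so $u\wedge v\in P$ by Lemma 1. Choosing $A$ and $B$ independently at random extends this to $u,v\in[0,1]^V$. In general, split both vectors into positive and negative parts. □

**Lemma 3.** *Every antisymmetric $a$ satisfies $\sum_ir_i\le6h(a)$. Consequently, if $y$ has at most $D$ nonzero entries per row and $|a_{ij}y_{ij}|\le\theta\max(r_i,r_j)$ for all $i,j$, then $\langle a,y\rangle\le6\theta D\,h(a)$.*

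*Proof.* Let $v$ be a vector of independent uniform signs, and let $u_i$ be the sign of $(av)_i$. Lemma 2 gives $\sum_i|(av)_i|=\langle a,u\wedge v\rangle\le4h(a)$. Khinchin's inequality [19] states that $\mathbf E|(av)_i|\ge r_i/\sqrt2$, and $4\sqrt2<6$. For the second claim, sum $\theta(r_i+r_j)$ over the pairs $i<j$ with $y_{ij}\ne0$. □

The *$\theta$-skeleton* $H_\theta(a)$ of a constraint $\langle a,y\rangle\le b$ is the undirected graph on $V$ whose edges are the pairs with

$$|a_{ij}|>\theta\max(r_i,r_j).$$

Its maximum degree is at most $\theta^{-2}$, however dense the constraint is. Constraints of the same type have isomorphic skeletons.

### 2.3 Random Graphs

**Lemma 4.** *There is an absolute constant $C\ge1$ with the following properties. Let $e_1,\dots,e_m$ be directed edges on a set of $k$ vertices.*

*(i) If the edges are fixed and $\xi_1,\dots,\xi_m$ are independent uniform signs, then $\mathbf E\max_\pi\sum_s\xi_s\sigma^\pi_{e_s}\le C\sqrt{km}$.*

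*(ii) If the edges are drawn independently from a probability distribution $w$, then the largest fraction of them that is forward in one ordering has expectation at most $\mathrm{opt}(w)+C\sqrt{k/m}$.*

*Proof.* For a set system of VC dimension at most $k$, the expected maximum over its sets of a randomly signed sum on $m$ given points is $O(\sqrt{km})$. Also, the expected maximum difference between the empirical and true measure of its sets, for $m$ independent samples, is $O(\sqrt{k/m})$. See [20, Theorem 8.3.23 and its proof].

Apply these bounds to the sets of forward edges of orderings. Any $k$ edges contain a cycle of the underlying multigraph, and no ordering puts each vertex of this cycle before the next. Hence no $k$ edges are shattered. □

By (i), a graph on $V$ with $m\ge dn/4$ edges has an orientation whose 0/1 weight vector satisfies

$$\mathrm{opt}(w)\le\frac m2\Big(1+\frac{2C}{\sqrt d}\Big).\tag{1}$$

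For $1\le d\le n$, let $G_0$ be the random graph on $V$ in which each pair is an edge independently with probability $d/n$. Obtain $G_1$ from $G_0$ by deleting all edges at vertices of degree more than $16d$.

**Lemma 5.** *The following hold as $n\to\infty$, uniformly in $d$.*

*(i) With probability at least $\frac12-o(1)$, the graph $G_1$ has at least $dn/3$ edges.*

*(ii) For fixed $\eta\in(0,1]$ and $\tau>0$, there is a $\beta=\beta(\eta,\tau)\in(0,1)$ with the following property. If $b\ge\max(1+\eta,\tau d)$, then with probability $1-o(1)$ every set $S$ of at most $\beta n$ vertices spans at most $b|S|$ edges of $G_0$.*

*Proof.* (i) With probability $1-o(1)$, the graph $G_0$ has $(\frac12-o(1))dn$ edges. An edge is deleted only if one of its ends has more than $15d$ other neighbors, which has probability at most $\frac2{15}$. By Markov's inequality, at most $\frac2{15}dn$ edges are deleted with probability at least $\frac12$.

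(ii) Put $u_s=\frac{e^2}{2\tau}(s/n)^{\eta/2}$, and choose $\beta$ so that $u_s\le\frac12$ for $s\le\beta n$. Since $b-1\ge b\eta/2$, the probability that some set of such a size $s$ spans more than $bs$ edges is at most

$$\Big(\frac{en}s\Big)^s\Big(\frac{esd}{2bn}\Big)^{bs}\le\Big[e\Big(\frac e{2\tau}\Big)^b\Big(\frac sn\Big)^{b-1}\Big]^s\le u_s^{\,s}.$$

Each term is at most $2^{-s}$ and tends to 0 for fixed $s$, so the sum over $1\le s\le\beta n$ tends to 0. □

## 3 Relaxations Augmented by a Short Catalogue

We construct a fractional solution from a sparse random graph, and then check a constraint against it by looking only at the skeleton. There are two cases. In the first, the constraint is satisfied. The second is so unlikely that it can be excluded for a whole catalogue at once.

### 3.1 The Graph and the Fractional Solution

Fix $\epsilon\in(0,1)$. We choose the following constants in order. They depend only on $\epsilon$, and $n$ is always large in terms of them.

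1. Let $\alpha=\epsilon/6$ and $q=1-\alpha$. Choose an integer $L\ge1$ with $\sum_{k>L}8k^2q^k\le\alpha$.
2. Let $d=\lceil(2C/\alpha)^2\rceil$, $\Delta=16d$ and $D=\Delta^{L+1}$.
3. Let $t=\lceil6D/\alpha\rceil$, $\theta=1/t$ and $\eta=\theta/(2L)$. Thus $6\theta D\le\alpha$.
4. Let $\beta=\beta(\eta,1/d)$ be given by Lemma 5, and let $\kappa=\beta/D^{t+1}$.
5. Choose an integer $R\ge1$ such that $\ell=L(4R+1)$ and $\mu=\kappa/(4D\ell)$ satisfy $(1+\kappa/2)^{-R}\le\mu/2$. This is possible because $\ell$ grows only linearly in $R$.
6. Let $g=\max(2\ell,1/\eta)$.

Obtain $G$ from $G_1$ by deleting an edge from every cycle of length at most $g$. The expected number of such cycles is bounded. By Lemma 5, the following hold with probability at least $\frac12-o(1)$.

**(G1)** $G$ has maximum degree at most $\Delta$ and girth greater than $g$.

**(G2)** $G$ has $m\ge dn/4$ edges.

**(G3)** Every set $S$ of at most $\beta n$ vertices spans at most $(1+\eta)|S|$ edges of $G$.

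Given such a graph, orient it so that (1) holds. Paths and distances always refer to the underlying undirected graph. Two distinct vertices are *near* if their distance in $G$ is at most $L$. A ball of radius $L$ in $G$ has at most $D$ vertices.

Let $F$ be any oriented graph of girth greater than $2L$. If $i$ and $j$ are at distance $k\le L$ in $F$, follow the unique shortest path from $i$ to $j$. Let $s_{ij}\in\{-1,0,1\}$ be the sign of the number of edges traversed forward minus the number traversed backward. Define

$$z(F)_{ij}=q^ks_{ij}$$

for these pairs, and $z(F)_{ij}=0$ for all other pairs. Write $z=z(G)$. Our fractional solution will be $z/(1+3\alpha)$.

### 3.2 Forests and Small Sets

**Lemma 6.** *If $F$ is an oriented forest on a vertex set $U$, then $z(F)\in(1+\alpha)P(U)$.*

*Proof.* By Lemma 1, we may assume that $F$ is a tree. Choose integer heights $\varphi$ with $\varphi(j)=\varphi(i)+1$ for every directed edge $(i,j)$. Let $Z_k$ have entry $\operatorname{sign}(\varphi(j)-\varphi(i))$ when $i$ and $j$ are at distance exactly $k$, and entry 0 otherwise. Then $z(F)=\sum_{k=1}^Lq^kZ_k$.

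Retain each edge independently with probability $q$. Order each resulting component by increasing height, breaking ties at random, and combine the components as in Lemma 1. Taking expectations gives $\sum_{k\ge1}q^kZ_k\in P(U)$. By the choice of $L$, it now suffices to show that $Z_k\in8k^2P(U)$.

For maps $f,f'$ from $U$ to a set of labels, consider the matrix with entries

$$\mathbf 1[f(i)=f'(j)]-\mathbf 1[f(j)=f'(i)].\tag{2}$$

If $\xi$ assigns independent uniform signs to the labels, this matrix is the expectation of $(\xi\circ f)\wedge(\xi\circ f')$. By Lemma 2, it lies in $4P(U)$.

Root the tree and attach an infinite path above the root, so that every $i\in U$ has a $b$-th ancestor $A_b(i)$ for each $b\ge0$. The number of pairs $b,c\ge0$ with $b+c=k$ and $A_b(i)=A_c(j)$ is 1 if $k-\operatorname{dist}(i,j)$ is even and nonnegative, and is 0 otherwise. Let $Y_{b,c,s}$ be the matrix (2) for

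$$f(i)=(A_b(i),\varphi(i)+s),\qquad f'(j)=(A_c(j),\varphi(j)).$$

It follows that

$$Z_k=\sum_{s=1}^k\Big(\sum_{b+c=k}Y_{b,c,s}-\sum_{b+c=k-2}Y_{b,c,s}\Big).$$

There are $2k^2$ terms, each in $4P(U)$. □

**Lemma 7.** *If $|U|\le\beta n/D$, then the restriction of $z$ to $U$ lies in $(1+2\alpha)P(U)$.*

*Proof.* Let $U'$ be the set of vertices within distance $L$ of $U$, so $|U'|\le\beta n$. Consider a nonempty $S\subseteq U'$. If $|S|\le g$, then $S$ spans a forest. Otherwise $|S|\le(1+\eta)(|S|-1)$ and (G3) applies. In both cases, $S$ spans at most $(1+\eta)^2(|S|-1)$ edges.

By Edmonds' theorem [10], a nonnegative vector on the edges of a graph is a convex combination of forests if its sum inside each nonempty vertex set $S$ is at most $|S|-1$. Hence there is a random forest $F\subseteq G$ on $U'$ that contains each edge of $G[U']$ with probability $(1+\eta)^{-2}\ge1-2\eta$.

Let $i,j\in U$. If they are not near, then $z(F)_{ij}=z_{ij}=0$. If they are near, then $z(F)_{ij}=z_{ij}$ unless $F$ misses an edge of their shortest path, in which case $z(F)_{ij}=0$. This happens with probability at most $2\eta L=\theta$.

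On $U$, the matrix $z-\mathbf Ez(F)$ therefore has at most $D$ nonzero entries per row, each of absolute value at most $\theta$. By Lemma 3, applied to every $a$ on $U$, it lies in $\alpha P(U)$. By Lemma 6, the restriction of $\mathbf Ez(F)$ to $U$ lies in $(1+\alpha)P(U)$. □

### 3.3 Arbitrary Constraints

For a constraint with matrix $a$, let $J(a)$ be the graph on $V$ formed by those edges of $H_\theta(a)$ whose ends are near. Call a graph on $V$ *breakable* if deleting some set of at most $\kappa n$ vertices leaves only components with at most $\kappa n$ vertices.

**Case 1: $J(a)$ Is Breakable.** Here we cut the constraint into pieces to which Lemma 7 applies.

**Lemma 8.** *If $J(a)$ is breakable, then $\langle a,z\rangle\le(1+3\alpha)h(a)$.*

*Proof.* Write $J=J(a)$, and let $X$ be a set that breaks it. Choose $s$ uniformly from $\{0,\dots,t-1\}$, and let $X_s$ be the set of vertices within $J$-distance $s$ of $X$. Partition $V$ into $X_s$ and the components of $J-X_s$. All degrees in $J$ are less than $D$, so each block has at most $D^t\kappa n=\beta n/D$ vertices.

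Let $z^s$ agree with $z$ inside blocks and vanish between them. Lemmas 1 and 7 give $z^s\in(1+2\alpha)P$.

The matrix $z'=z-\mathbf Ez^s$ is supported on near pairs. An edge $ij$ of $J$ joins different blocks for at most one value of $s$, so $|z'_{ij}|\le\theta$, while $|a_{ij}|\le r_i$. A near pair outside $J$ has $|z'_{ij}|\le1$ and $|a_{ij}|\le\theta\max(r_i,r_j)$. Lemma 3 now gives $\langle a,z'\rangle\le6\theta D\,h(a)\le\alpha h(a)$. □

**Case 2: $J(a)$ Is Not Breakable.** The difficulty in bounding the probability of this case is that the skeleton has up to $n!$ placements, and that the paths of $G$ joining its near pairs may overlap. We will find a small set of vertices with many short paths between them, each of which uses a new edge. It will then be enough to specify where this small set is placed.

**Lemma 9.** *Suppose that $G$ satisfies (G1). Let $J$ be a graph on $V$ whose edges are near pairs and which is not breakable. Then there are a set $S$ of at most $\mu n/2$ vertices and a set $K$ of at least $\mu n$ pairs from $S$ such that:*

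*(i) the two vertices of each pair in $K$ are at $J$-distance at most $4R+1$;*

*(ii) the pairs in $K$, listed lexicographically, are joined by paths of $G$ of length at most $\ell$, each containing an edge that lies on none of the earlier paths.*

*Proof.* We first discard the parts of $J$ that grow slowly, by ball growing as in [2]. Let $B_r(v)$ denote a ball in the current graph, which is initially $J$. As long as there are $v$ and $0\le r<R$ with

$$|B_{r+1}(v)|\le(1+\kappa/2)|B_r(v)|,$$

call $B_r(v)$ a *piece*, add $B_{r+1}(v)\setminus B_r(v)$ to a set $X$, and delete $B_{r+1}(v)$. At the end, $|X|\le\kappa n/2$, and each piece is a component of $J-X$ with at most $D^R$ vertices. In the remaining induced graph $J'$, every ball of radius $R$ has at least $(1+\kappa/2)^R$ vertices.

Let $S$ be a maximal set of vertices of $J'$ at pairwise $J'$-distance more than $2R$. Their balls of radius $R$ are disjoint, so $|S|\le\mu n/2$. Assign to each vertex $v$ of $J'$ a center $c(v)\in S$ at $J'$-distance at most $2R$.

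For vertices $u,v$ at $G$-distance at most $\ell$, write $p(u,v)$ for the unique path of $G$ of length at most $\ell$ between them. Call two distinct members of $S$ *linked* if their $J'$-distance is at most $4R+1$. Their $G$-distance is then at most $\ell$. Let $U$ consist of $S$ and all vertices of the paths $p(s,s')$ for linked pairs $s,s'$. Let $X'$ be the set of vertices within $G$-distance $L$ of $U$.

We claim that the components of $J'-X'$ have bounded size. For a vertex $v$ of $J'-X'$, define its *gate* to be the first vertex of $U$ on $p(v,c(v))$. Let $uv$ be an edge of $J'-X'$. The centers $c(u)$ and $c(v)$ are equal or linked. The four paths

$$p(u,v),\qquad p(u,c(u)),\qquad p(v,c(v)),\qquad p(c(u),c(v))$$

have at most $L+4RL+\ell=2\ell\le g$ edges in total, so their union is a tree $T$.

The path $p(u,v)$ avoids $U$, because $u\notin X'$. The path $p(c(u),c(v))$ lies in $U$. These two disjoint subtrees of $T$ are joined by a unique minimal path $Q$. Both $p(u,c(u))$ and $p(v,c(v))$ run inside $p(u,v)$ until they reach $Q$, and then traverse $Q$. Hence $u$ and $v$ have the same gate, namely the first vertex of $U$ on $Q$. Each component of $J'-X'$ thus lies within $G$-distance $2RL$ of a single gate, and has at most $\Delta^{2RL+1}$ vertices. This proves the claim.

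For large $n$, every component of $J-(X\cup X')$ therefore has at most $\kappa n$ vertices. Since $J$ is not breakable, $|X'|>\kappa n/2$, and so

$$|U|\ge|X'|/D>2\mu\ell n.$$

Scan the linked pairs lexicographically, and put a pair in $K$ if its path has an edge outside the paths selected so far. Properties (i) and (ii) hold by construction. The selected paths cover $U\setminus S$, so $|U|\le|S|+\ell|K|$. Hence $|K|\ge\mu n$. □

**Lemma 10.** *Let $H$ be a fixed graph on $V$ of maximum degree at most $t^2$. With probability at least $1-n^{-\mu n/3}$, the following holds for every permutation $\rho$ of $V$: the edges of $\rho(H)$ whose ends are near in $G$ form a breakable graph.*

*Proof.* The random graph $G$ always satisfies (G1). If the conclusion fails for some $\rho$, then Lemma 9 supplies sets $S$ and $K$.

We first count the possibilities for $K$. There are at most $2^n$ choices for $\rho^{-1}(S)$, and at most $n^{\mu n/2}$ choices for the restriction of $\rho$ to this set. By (i), the set $\rho^{-1}(K)$ consists of pairs at $H$-distance at most $4R+1$, and there are at most $n(t^2+1)^{4R+1}$ such pairs. Thus $K$ belongs to a list of at most $2^{O(n)}n^{\mu n/2}$ candidates. The list depends only on $H$, and the implied constant depends only on $\epsilon$.

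Now fix a candidate $K$ with $|K|\ge\mu n$. Consider all sequences of paths in the complete graph that are as in (ii) and whose union has maximum degree at most $\Delta$. Give a sequence the weight $(d/n)^k$, where $k$ is the number of edges in its union. Since $G\subseteq G_0$, the total weight bounds the probability that $K$ satisfies (ii).

We build the sequence one path at a time. Call an edge *old* if it lies on an earlier path, and *new* otherwise. Suppose that the next path has length $j\le\ell$ and has $f\ge1$ new edges in prescribed positions. Both its ends are specified by $K$. Trace it from one end up to its last new edge, and from the other end back to that edge. Each old edge allows at most $\Delta$ choices, each of the other $f-1$ new edges allows at most $n$, and the last new edge is then determined. These paths multiply the weight by a total factor of at most

$$\Delta^{j-f}\,n^{f-1}\,(d/n)^f\le\Delta^j/n.$$

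Summing over $j$ and over the positions of the new edges gives at most $2(2\Delta)^\ell/n<1$. The total weight for $K$ is therefore at most $(2(2\Delta)^\ell/n)^{\mu n}$. A union bound over the candidates gives a failure probability of at most $2^{O(n)}n^{-\mu n/2}\le n^{-\mu n/3}$. □

### 3.4 Integrality Gap

**Theorem 1.** *For every $\epsilon\in(0,1)$, there are an integer $t\ge2$ and a $\delta>0$ such that the following holds for all large $n$. Let $\mathcal H$ be any family of at most $n^{\delta n}$ graphs on $V$. Add to the standard relaxation every valid constraint whose $(1/t)$-skeleton is isomorphic to a member of $\mathcal H$. Then the integrality gap exceeds $2-\epsilon$, even for 0/1 weights.*

*Proof.* Use the constants of Section 3.1, and put $\delta=\mu/4$. Members of $\mathcal H$ with a degree above $t^2$ are not skeletons and can be dropped. The probability that the conclusion of Lemma 10 fails for some remaining member is at most $n^{-\mu n/12}$. We can therefore fix a graph $G$ that satisfies (G1)–(G3) and for which this conclusion holds for every member.

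Let $y=z/(1+3\alpha)$ and $x_{ij}=(1+y_{ij})/2$. For each added constraint, $J(a)$ is breakable by the choice of $G$. The same is true for the inequalities of the standard relaxation, which involve at most three vertices. Lemma 8 gives $\langle a,y\rangle\le h(a)$ in all these cases, so $x$ is feasible.

Let $w$ be the 0/1 weight vector of the orientation of $G$. Each of its $m$ edges has $y_{ij}=(1-\alpha)/(1+3\alpha)\ge1-4\alpha$. By (1), we have $\mathrm{opt}(w)\le(1+\alpha)m/2$. Hence

$$\frac{w\cdot x}{\mathrm{opt}(w)}\ge\frac{2-4\alpha}{1+\alpha}>2-6\alpha=2-\epsilon.\qquad\square$$

Taking $\mathcal H$ to be the skeletons of the members of a catalogue gives our main result.

**Theorem 2.** *For every $\epsilon\in(0,1)$, there is a $\delta>0$ such that, for all large $n$ and every catalogue $\mathcal F$ with $|\mathcal F|\le n^{\delta n}$, the integrality gap of $LP(\mathcal F)$ exceeds $2-\epsilon$.*

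The $k$-fences and the $k$-Möbius ladders of [18] each contribute at most one type for every $k\le n/2$.

**Corollary 1.** *The gap of the standard relaxation with all $k$-fence and all $k$-Möbius ladder constraints, for all $k$ at once, tends to 2 as $n\to\infty$.*

For sparse constraints, it is enough to count supports. The *support* of a constraint is the graph of the pairs with $a_{ij}\ne0$.

**Corollary 2.** *For every $\epsilon\in(0,1)$, there is a $\delta'>0$ such that the following holds for all large $n$. Take at most $n^{\delta'n}$ graphs on $V$, each with at most $n^{1+\delta'}$ edges. The gap exceeds $2-\epsilon$ after adding all valid constraints whose support is isomorphic to a subgraph of one of them.*

*Proof.* A skeleton is a subgraph of the support with at most $t^2n$ edges. Each of the given graphs has at most $(en^{\delta'}/t^2)^{t^2n}\le n^{\delta't^2n}$ such subgraphs. Apply Theorem 1 with $\delta'=\delta/(t^2+1)$. □

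## 4 Tight Bounds on the Number of Constraints

We now show that the exponent in Theorem 2 has the right order, and extend the count to smaller gaps.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every fixed $\delta\in(0,1]$ and all large $n$, adding some set of at most $n^{\delta n}$ valid constraints reduces the gap to at most $2-c\delta$.*

**Theorem 4.** *For every $\epsilon\in(0,1)$, there is a $c_\epsilon>0$ such that, for all large $n$ and all $\gamma$ with $2/\sqrt n\le\gamma\le1-\epsilon$,*

$$c_\epsilon\,\frac n{\gamma^2}\ln(\gamma^2n)\ \le\ \ln N(n,\gamma)\ \le\ \ln M(n,\gamma)\ \le\ 10C^2\,\frac n{\gamma^2}\ln(\gamma^2n).$$

The upper bounds come from a standard sampling argument. For a multiset $A$ of $m$ directed edges, let $\mathrm{opt}(A)$ be the largest number of them that are forward in one ordering. We call $\sum_{e\in A}x_e\le\mathrm{opt}(A)$ an *$m$-sample constraint*. The proofs of both theorems follow the next two lemmas.

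**Lemma 11.** *Suppose that $x$ satisfies all $m$-sample constraints. If $w\ge0$ has total weight $W$ and is supported on a set of $k$ vertices, then $w\cdot x\le\mathrm{opt}(w)+CW\sqrt{k/m}$.*

*Proof.* We may assume that $W=1$. Let $A$ consist of $m$ independent samples from $w$. Then $w\cdot x=\frac1m\mathbf E\sum_{e\in A}x_e\le\frac1m\mathbf E\,\mathrm{opt}(A)$, and Lemma 4(ii) applies. □

**Lemma 12.** *There are absolute constants $\gamma_0,c_0>0$ and $K_0\ge4$ such that, for large $n$ and $\sqrt{K_0/n}\le\gamma\le\gamma_0$, we have $\ln N(n,\gamma)\ge c_0n\gamma^{-2}\ln(\gamma^2n)$.*

*Proof.* We use the graphs $G_0$ and $G_1$ with new parameters:

$$d=\frac{C^2}{\gamma^2},\qquad\Delta=16d,\qquad\theta=\frac1{48\gamma\Delta},\qquad\tau=\frac1{2(48C)^2},\qquad\beta=\beta(1,\tau).$$

A $\theta$-skeleton has at most $\theta^{-2}n=C_1dn$ edges, where $C_1=(768C)^2$. Put $\Lambda=\frac14\tau\beta\,dn\ln(n/d)$.

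Since $n/d=\gamma^2n/C^2\ge K_0/C^2$, we can choose $K_0$ so large that

$$2^{C_1dn}\le e^\Lambda\qquad\text{and}\qquad\ln(n/d)\ge\max\big(1,\tfrac12\ln(\gamma^2n)\big).$$

Choose $\gamma_0\le\frac1{12}$ so small that $\tau d\ge2$ and $1+\ln d\le\tau\beta d/4$ whenever $\gamma\le\gamma_0$. Then $\ln n\le(1+\ln d)\ln(n/d)$, which gives $n!\le e^\Lambda$. Since $\Lambda\ge\frac18\tau\beta C^2n\gamma^{-2}\ln(\gamma^2n)$, it suffices to show that every catalogue with $|\mathcal F|\le e^\Lambda$ has gap greater than $1+\gamma$.

The probability that some relabeled skeleton of a member of $\mathcal F$ shares more than $\tau\beta dn$ edges with $G_0$ is at most

$$|\mathcal F|\cdot n!\cdot2^{C_1dn}\,(d/n)^{\tau\beta dn}\le e^{-\Lambda}=o(1).$$

Fix an outcome in which this does not happen and in which both conclusions of Lemma 5 hold, with $\eta=1$ and $b=\tau d$. Orient $G_1$ so that (1) holds. Set $y_{ij}=-y_{ji}=4\gamma$ on its directed edges $(i,j)$, and set $y_{ij}=0$ elsewhere. All entries have absolute value at most $\frac13$, so $y$ satisfies the standard relaxation.

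Consider an added constraint with matrix $a$, and let $J=H_\theta(a)\cap G_1$. By Lemma 3, the pairs outside $J$ contribute at most $24\gamma\theta\Delta\,h(a)=h(a)/2$ to $\langle a,y\rangle$.

Every vertex set $S$ spans at most $\tau d|S|$ edges of $J$. For $|S|\le\beta n$ this is Lemma 5(ii), and for larger $S$ it holds because $J$ has at most $\tau\beta dn$ edges. By repeatedly removing a vertex of minimum degree, we can assign each edge of $J$ to one of its ends so that no vertex receives more than $2\tau d$ edges. By the Cauchy–Schwarz inequality and Lemma 3, the pairs in $J$ contribute at most

$$4\gamma\sqrt{2\tau d}\sum_ir_i\le24C\sqrt{2\tau}\,h(a)=h(a)/2.$$

Thus $y$ is feasible for $LP(\mathcal F)$. By (1), the gap is at least $(1+4\gamma)/(1+2\gamma)>1+\gamma$. □

*Proof of Theorem 3.* Let $m=\lfloor\delta n/2\rfloor$, and add all $m$-sample constraints. There are at most $n^{2m}\le n^{\delta n}$ of them. Let $k=\lfloor m/(16C^2)\rfloor$, so that $C\sqrt{k/m}\le\frac14$.

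Partition $V$ uniformly at random into $\lfloor n/k\rfloor$ blocks of size $k$ and some singletons. Every pair lies in a common block with the same probability $p$, and $p\ge(k-1)/(2n)\ge\delta/(100C^2)$ for large $n$.

Let $x$ be feasible and let $w$ have total weight $W$. Order each block optimally, and arrange the blocks in random order. Applying Lemma 11 inside each block and taking expectations gives

$$\mathrm{opt}(w)\ge p\Big(w\cdot x-\frac W4\Big)+(1-p)\frac W2=\frac W2+p\Big(w\cdot x-\frac{3W}4\Big).$$

If $w\cdot x\le7W/8$, the ratio $w\cdot x/\mathrm{opt}(w)$ is at most $\frac74$, because $\mathrm{opt}(w)\ge W/2$. Otherwise $\mathrm{opt}(w)\ge W/2+pW/8$ and $w\cdot x\le W$, so the ratio is at most $2/(1+p/4)$. Both bounds are at most $2-p/4$, and we can take $c=1/(400C^2)$. □

*Proof of Theorem 4.* For the upper bound, add all $m$-sample constraints with $m=\lceil4C^2n/\gamma^2\rceil\le5C^2n/\gamma^2$. By Lemma 11 and $\mathrm{opt}(w)\ge W/2$, the gap is at most $1+2C\sqrt{n/m}\le1+\gamma$. Since $\gamma^2n\ge4$, the number of constraints is at most

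$$\binom{n^2+m}m\le\big(e(1+\gamma^2n)\big)^m\le(\gamma^2n)^{2m}.$$

For the lower bound, Lemma 12 covers $\sqrt{K_0/n}\le\gamma\le\gamma_0$. If $\gamma_0\le\gamma\le1-\epsilon$, then Theorem 2 gives $\ln N(n,\gamma)\ge\delta n\ln n$, while $n\gamma^{-2}\ln(\gamma^2n)\le\gamma_0^{-2}n\ln n$. If $2/\sqrt n\le\gamma\le\sqrt{K_0/n}$, then monotonicity and Lemma 12 give

$$\ln N(n,\gamma)\ge\ln N\big(n,\sqrt{K_0/n}\big)\ge c_0n^2(\ln K_0)/K_0,$$

while $n\gamma^{-2}\ln(\gamma^2n)\le n^2$. □
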